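# The cost of screening in ordinal and count errors-in-variables models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable screening with noisy covariates is well developed for linear models, but many outcomes are graded or counted. We study how many observations screening requires for such outcomes. We assume that at most $s$ of the $p$ coefficients are non-zero, that these are of constant size, and that the intercepts are known. The measurement errors are independent, with a common known density and finite fourth moment. The covariate distribution is unspecified, apart from bounds polynomial in $s$ on fourth moments and on the inverse Fisher information.

For binomial, adjacent-category and proportional odds models with a fixed number $K$ of levels, the minimax sample size for sure screening to between $s$ and $\sqrt p$ variables is $\exp\{\Theta(\Phi)\}\log p$. Here $\Phi=s^{1/3}(\log s)^{2/3}$ for $K=2$, $\Phi=s^{1/5}(\log s)^{6/5}$ for $K=3$, and $\Phi=(\log s)^2$ for every $K\ge4$. For Poisson regression, the factor multiplying $\log p$ lies between $\exp\{c(\log s)^{3/2}\}$ and $\exp\{C(\log s)^2\}$. An iterated corrected screening procedure attains all the upper bounds and selects exactly the important variables.

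## 1 Introduction

Gene expression studies often record an outcome with a few ordered values, or a count. Bone density may be reported as normal, osteopenic or osteoporotic, tumours are graded, and fractures are counted. The expression levels are noisy and numerous, so the analysis usually begins by discarding most of them. We ask how many subjects are needed to do this without losing an important gene.

We observe $n$ independent copies of $(\mathbf W,y)$, where

$$
\mathbb P(y=l\mid \mathbf X)=P_l(\boldsymbol\beta_0^\top\mathbf X),\qquad \mathbf W=\mathbf X+\mathbf U\in\mathbb R^p, \tag{1}
$$

and $\mathbf U$ is independent of $(\mathbf X,y)$. The support $\mathcal S$ of $\boldsymbol\beta_0$ has at most $s$ elements. With $m=K-1$, we consider three outcome models.

- **(M1)** $P_l(z)=c_le^{lz}/D(z)$ for $l=0,\dots,m$, with known $c_l>0$ and $D(z)=\sum_l c_le^{lz}$. This covers logistic, binomial and adjacent-category regression.
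- **(M2)** The proportional odds model (McCullagh, 1980), $\sum_{i\ge l}P_i(z)=1/(1+e^{-z-\tau_l})$, with known $\tau_1>\dots>\tau_m$.
- **(M3)** Poisson regression, which has the form (M1) with $m=\infty$ and $c_l=1/l!$.

For a linear outcome, corrected penalized estimators need a sample size polynomial in $s$ and logarithmic in $p$ (Loh and Wainwright, 2012; Datta and Zou, 2017). Nghiem, Hui, Müller and Welsh (2023) developed corrected versions of the marginal screening of Fan and Lv (2008), assuming that each important covariate is marginally associated with the outcome. Li, Jia and Song (2026) removed this assumption in partially linear models by forward regression.

Nghiem et al. (2023) raised generalized linear models as a further problem, and expected the correction to be harder there. Classical tools include conditional scores (Stefanski and Carroll, 1987), corrected scores (Nakamura, 1990) and exponentially weighted scores (Huang and Wang, 2001). High dimensional methods are given by Sørensen et al. (2015, 2018), Nghiem and Potgieter (2019) and Jiang et al. (2023). When the non-zero coefficients have constant size, as in Nghiem et al. (2023), the error in the linear predictor has variance of order $s$. Exact corrections then become very unstable. For example, with $N(\mathbf 0,\boldsymbol\Sigma_u)$ errors, the unbiased replacement for a Poisson mean has its second moment inflated by $\exp(\boldsymbol\beta_0^\top\boldsymbol\Sigma_u\boldsymbol\beta_0)$. These works do not determine how much of this cost is unavoidable.

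We show that the answer depends on the number of outcome levels. Under conditions (C1)–(C3) and (C5) below, let $n^*$ be the smallest sample size that permits sure screening to $d$ variables, where $s\le d\le\sqrt p$.

| Outcome | Order of $\log(n^*/\log p)$ |
|---|---|
| Two levels | $s^{1/3}(\log s)^{2/3}$ |
| Three levels | $s^{1/5}(\log s)^{6/5}$ |
| Any fixed $K\ge4$ levels | $(\log s)^2$ |
| Poisson | between $(\log s)^{3/2}$ and $(\log s)^2$ |

Thus a third level lowers the exponent, and a fourth makes the problem quasi-polynomial. Neither further levels nor Poisson counts make it polynomial.

The three regimes have a simple explanation. In (M1), write $z=\boldsymbol\beta_0^\top\mathbf X$. Then $\mathbb E\{1(y=l)e^{tz}\}$ is $c_l$ times the value at $l+t$ of a single function, $t\mapsto\mathbb E\{e^{tz}/D(z)\}$, which is bounded and analytic in the strip $0<\operatorname{Re}t<m$. Measurement error leaves only small neighbourhoods of $0,\dots,m$ visible, and identifying the coefficients requires comparing two of them. Analytic continuation is much more stable from an interior point than from a boundary point. For $K=2$, $K=3$ and $K\ge4$, the strip has zero, one and at least two interior integers.

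The closest methodological work is on noisy population recovery. There Polyanskiy, Suresh and Wu (2017) used complex analysis to obtain a rate of the same form as our first row; see also De, O'Donnell and Servedio (2020). Our upper bound uses Carleman's continuation method (Aizenberg, 1993) and the conditional gradient algorithm (Frank and Wolfe, 1956; Jaggi, 2013). Our lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). The new steps are to make the continuation preserve convexity, and to match all outcome levels at once with one covariate distribution.

Section 2 presents the procedure and its guarantee. Section 3 gives the lower bounds and examines what a marginal screening stage can save. Section 4 concludes, and Appendix A contains the proofs.

Throughout, $L=\log s$, and $\Phi$ is the entry in the table, with $\Phi=L^2$ for (M3). Positive constants $c,C$ may change between occurrences. They depend on the outcome model, the constants in the conditions and the density in (C5), but not on $n,p,s,d$. We write $\asymp$ for equality up to such constants. All statements are for sufficiently large $s$.

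## 2 Iterated corrected screening

Let $V(z)$ be the Fisher information for $z$ in the outcome model. Fix $0<b_0\le b_1$, $a\ge2$ and $\sigma>0$. We assume the following conditions.

- **(C1)** $|\mathcal S|\le s$, and $b_0\le|\beta_{0j}|\le b_1$ for $j\in\mathcal S$.
- **(C2)** $\mathbb Ey^4\le s^a$ and $\max_j\mathbb EX_j^4\le s^a$.
- **(C3)** The smallest eigenvalue of $\mathbb E\{V(\boldsymbol\beta_0^\top\mathbf X)\mathbf X\mathbf X^\top\}$ is at least $s^{-a}$.
- **(C4)** The law of $\mathbf U$ is known, $\mathbb E\mathbf U=\mathbf 0$, and $\max_j\mathbb EU_j^4\le\sigma^4$. Its characteristic function satisfies $|\chi(\mathbf v)|\ge\exp(-\sigma^2\|\mathbf v\|_2^2)$ whenever $\|\mathbf v\|_\infty\le1/\sigma$.

Condition (C3) allows strong collinearity and important covariates with no marginal signal. Some decay in $s$ is unavoidable: for finite $K$ the function $z^2V(z)$ is bounded, so the eigenvalue is at most $C/\|\boldsymbol\beta_0\|_2^2$. The last part of (C4) holds for independent coordinates, because $1-x/2\ge e^{-x}$ on $[0,1]$. It also holds for Gaussian errors whose covariance has eigenvalues at most $\sigma^2$.

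### 2.1 A convex loss that can be corrected

We first relate (M2) to (M1). Define $c_i$ by $D(z)=\prod_{l=1}^m(1+e^{z+\tau_l})=\sum_ic_ie^{iz}$. Each proportional odds probability, multiplied by $D(z)$, is a polynomial in $e^z$ of degree at most $m$ with non-negative coefficients. Hence

$$
P_l^{\rm(M2)}(z)=\sum_{i=0}^m\Pi_{li}P_i^{\rm(M1)}(z), \tag{2}
$$

where $\Pi$ is non-negative and its columns sum to one. The logistic functions in (M2) have distinct poles, so the functions on the left are linearly independent and $\Pi$ is invertible.

In (M1), $V(z)\asymp e^{-|z|}$. The same holds in (M2), by (2) for the upper bound and by dichotomizing $y$ for the lower bound. In (M3), $V(z)=e^z$.

We use two functions $I_-,I_+$ of $y$ such that, with $z=\boldsymbol\beta_0^\top\mathbf X$,

$$
\mathbb E(I_-\mid\mathbf X)=q(z)>0,\qquad \mathbb E(I_+\mid\mathbf X)=e^zq(z). \tag{3}
$$

In (M1), take $I_-=1(y=l)/c_l$ and $I_+=1(y=l+1)/c_{l+1}$, with $l=0$ if $K=2$ and $l=1$ otherwise. In (M2), multiply the vectors of values of these functions by $(\Pi^\top)^{-1}$. In (M3), take $I_-=1(1\le y\le y_*)$ and $I_+=y\,1(2\le y\le y_*+1)$, where $y_*$ is polynomial in $s$.

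For $\theta_++\theta_-=1$, the expression $I_-e^{\theta_-z}-I_+e^{-\theta_+z}$ has conditional mean zero. We replace its exponentials by monotone functions containing only low frequencies. The weights $w_E(z)=\min(1,e^z)$ and $w_I(z)=e^{-|z|}$ describe the accuracy needed at an end level and at an interior level.

**Lemma 1.** *Let $0<\delta\le1/2$, and suppose that either*

1. *$w=w_E$, $0<2r\le\theta\le1/2$ and $\Gamma=\theta/r$; or*
2. *$w=w_I$, $0<r\le1/4$, $1/2\le\theta<1$ and $\Gamma=\log(1/r)/(1-\theta)$.*

*Then there is a bounded, non-increasing real function*

$$
\varphi(z)=1-\int_{-2r}^{2r}\psi(\omega)\frac{e^{\mathrm i\omega z}-1}{\mathrm i\omega}\,d\omega
$$

*with $\int|\psi|\le\delta^{-C\Gamma}$ and $\sup_z w(z)|\varphi(z)-e^{-\theta z}|\le C\delta/(1-\theta)$.*

Set $r=(\Phi/s)^{1/2}$, and let $\delta$ be a fixed negative power of $s$. Construct $\varphi_\pm$ and $\psi_\pm$ from Lemma 1 with these parameters.

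| Outcome | $(w_+,\theta_+)$ | $(w_-,\theta_-)$ |
|---|---|---|
| $K=2$ | $(w_E,1/2)$ | $(w_E,1/2)$ |
| $K=3$ | $(w_E,L^2/\Phi)$ | $(w_I,1-L^2/\Phi)$ |
| $K\ge4$ or Poisson | $(w_I,1/2)$ | $(w_I,1/2)$ |

With $\ell_\pm(z)=-\int_0^z\varphi_\pm$, define

$$
\mathcal L(\boldsymbol\beta)=\mathbb E\{I_+\ell_+(\boldsymbol\beta^\top\mathbf X)+I_-\ell_-(-\boldsymbol\beta^\top\mathbf X)\}.
$$

This function is convex by (3), even if $I_\pm$ take negative values. To estimate its gradient, put

$$
A_j(\mathbf v)=\frac{e^{\mathrm i\mathbf v^\top\mathbf W}}{\chi(\mathbf v)}
\left\{W_j-\frac{\mathbb E(U_je^{\mathrm i\mathbf v^\top\mathbf U})}{\chi(\mathbf v)}\right\},
$$

$$
S_j^\pm(\mathbf v)=W_j-\operatorname{Re}\int_{-2r}^{2r}\psi_\pm(\omega)\frac{A_j(\omega\mathbf v)-W_j}{\mathrm i\omega}\,d\omega .
$$

Given $(\mathbf X,y)$, these have means $X_je^{\mathrm i\mathbf v^\top\mathbf X}$ and $X_j\varphi_\pm(\mathbf v^\top\mathbf X)$. The corrected score

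$$
I_-S_j^-(-\boldsymbol\beta)-I_+S_j^+(\boldsymbol\beta) \tag{4}
$$

is therefore unbiased for $\partial_j\mathcal L(\boldsymbol\beta)$.

### 2.2 The screening procedure

Split the sample into $T$ batches and set $\boldsymbol\beta^{(0)}=\mathbf 0$. For $t=0,\dots,T-1$, do the following.

1. Divide a new batch into equal blocks. For each $j$, let $\hat g_j$ be the median of the block means of (4) at $\boldsymbol\beta^{(t)}$.
2. Keep the $\min(s,p)$ indices with the largest $|\hat g_j|$. Set $v_j=-b_1\operatorname{sign}(\hat g_j)$ for these indices and $v_j=0$ for the others.
3. Set $\boldsymbol\beta^{(t+1)}=(1-\gamma_t)\boldsymbol\beta^{(t)}+\gamma_t\mathbf v$, where $\gamma_t=2/(t+2)$.

Return $\hat{\mathcal Q}=\{j:|\beta_j^{(T)}|>b_0/2\}$, keeping only the $s$ largest coordinates if there are more. The procedure makes one pass through the data and evaluates $O(np)$ one-dimensional integrals.

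**Theorem 1.** *Consider model (1) with outcome (M1), (M2) or (M3), under (C1)–(C4). Let $0<\alpha\le1/2$. If*

$$
n\ge e^{C\Phi}\log(p/\alpha),
$$

*then, with the tuning parameters specified in Appendix A.2, $\mathbb P(\hat{\mathcal Q}=\mathcal S)\ge1-\alpha$.*

The tuning uses $s$ and the constants in the conditions, but not the law of $\mathbf X$. If $\mathbf U=\mathbf 0$, the same proof with $r=1/4$, $\theta_\pm=1/2$ and $w_\pm=w_E$ requires only $s^C\log(p/\alpha)$ observations. Any cost beyond a polynomial is thus due to measurement error.

## 3 Limits of screening

### 3.1 Minimax sample size

For the lower bounds we impose the following condition, which implies (C4) for a suitable $\sigma$.

- **(C5)** The coordinates of $\mathbf U$ are independent and have a common, fixed, known density with mean zero and finite fourth moment.

Let $n^*(s,p,d)$ be the least $n$ for which some rule with $|\hat{\mathcal Q}|\le d$ satisfies $\mathbb P(\hat{\mathcal Q}\supseteq\mathcal S)\ge3/4$ in every model obeying (C1)–(C3). Rules may be randomized and may use unlimited computation.

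**Theorem 2.** *Assume (C5) and $s\le d\le p/8$. For (M1) and (M2),*

$$
n^*(s,p,d)\ge e^{c\Phi}\log(p/d).
$$

*For (M3), the same bound holds with $(\log s)^{3/2}$ in place of $\Phi$.*

Theorems 1 and 2 give the table in Section 1. Discarding seven eighths of the covariates already requires an exponent of the same order as exact selection when $K$ is finite. That order is the same for Gaussian, Laplace and uniform errors.

The hard designs are not collinear. For finite $K$ they live on a cube $\{-\nu,\nu\}^p$ and have bounded density with respect to the uniform law. Their total variation distance from that law tends to zero, and their covariance matrices approach $\nu^2\mathbf I$ in operator norm.

### 3.2 The value of a marginal screening stage

Marginal screening usually rests on a condition such as the following.

- **(C6)** $|\operatorname{Cov}(X_j,y)|\ge s^{-a}$ for $j\in\mathcal S$, and the largest eigenvalue of $\operatorname{Cov}(\mathbf X)$ is at most $s^a$.

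**Theorem 3.** *Consider (M1) or (M2) under (C1)–(C3), (C5) and (C6), with $p\ge s$.*

1. *Uncorrected marginal screening with $s^C\log p$ observations retains $\mathcal S$, and at most $9s^{4a}$ variables, with probability at least $7/8$. Followed by the procedure of Section 2, it recovers $\mathcal S$ with probability at least $3/4$ from $s^C\log p+e^{C\Phi}$ observations.*
2. *Any rule that recovers $\mathcal S$ with probability at least $3/4$ throughout this class needs at least $e^{c\Phi}$ observations.*

Marginal signals therefore turn the product of the costs of dimension and of measurement error into a sum. They do not remove the second cost.

## 4 Conclusion

We determined the order of the exponent in the sample size for screening with binomial, adjacent-category and proportional odds outcomes. It is governed by whether the outcome has zero, one or at least two interior levels. For Poisson regression the cost is quasi-polynomial and not polynomial, but our bounds do not identify the power of $\log s$.

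These are worst-case results over covariate distributions, and particular designs can be much easier. We have not optimized the constants or assessed the procedure numerically. Unknown cut points and an error law estimated from replicates are natural next questions.

## References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 45.

De, A., O'Donnell, R. and Servedio, R. (2020). Sharp bounds for population recovery. *Theory of Computing*, 16.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, 70.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association*, 96.

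Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *International Conference on Machine Learning*.

Jiang, F., Zhou, Y., Liu, J. and Ma, Y. (2023). On high-dimensional Poisson models with measurement error: hypothesis testing for nonlinear nonconvex optimization. *Annals of Statistics*, 51.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Li, J., Jia, W. and Song, W. (2026). Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error. arXiv:2612.46830.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40.

McCullagh, P. (1980). Regression models for ordinal data. *Journal of the Royal Statistical Society B*, 42.

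Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 77.

Nghiem, L. H., Hui, F. K. C., Müller, S. and Welsh, A. H. (2023). Screening methods for linear errors-in-variables models in high dimensions. *Biometrics*, 79. arXiv:2104.09812.

Nghiem, L. and Potgieter, C. (2019). Simulation-selection-extrapolation: estimation in high-dimensional errors-in-variables models. *Biometrics*, 75.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*. arXiv:1702.05574.

Sørensen, Ø., Frigessi, A. and Thoresen, M. (2015). Measurement error in lasso: impact and likelihood bias correction. *Statistica Sinica*, 25.

Sørensen, Ø., Hellton, K. H., Frigessi, A. and Thoresen, M. (2018). Covariate selection in high-dimensional generalized linear models with measurement error. *Journal of Computational and Graphical Statistics*, 27.

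Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*, 74.

## Appendix A: Technical proofs

### A.1 Proof of Lemma 1

Put $t_0=\theta/2$ and $\mathcal I=[-\mathrm ir,\mathrm ir]$. Let $\Omega=\{0<\operatorname{Re}t<1/2\}$ in case 1, and $\Omega=\{|\operatorname{Re}t|<1/2\}\setminus\mathcal I$ in case 2. We construct an analytic function $Q$ on $\Omega$, with boundary values except possibly at $\pm\mathrm ir$, such that

$$
Q(t_0)=1,\qquad |Q|\le\delta^{-C\Gamma}\text{ on }\Omega,\qquad |Q|\le\delta\text{ on }\partial\Omega\setminus\mathcal I. \tag{5}
$$

*Case 1.* Let $u(t)=\frac12\int_{-r}^r(t-\mathrm i\omega)^{-1}d\omega$. Its real part lies in $[0,\pi/2]$ and vanishes on the imaginary axis outside $\mathcal I$. On $\operatorname{Re}t=1/2$ it is at most $2r\le r/(2t_0)$. Also $u(t_0)=\arctan(r/t_0)\ge\pi r/(4t_0)$. Thus $\operatorname{Re}u-u(t_0)\le-r/(2\theta)$ on $\partial\Omega\setminus\mathcal I$, and

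$$
Q=\exp\big[(2\theta/r)\log(1/\delta)\{u-u(t_0)\}\big]
$$

satisfies (5).

*Case 2.* Let $J(t)=t+(t^2+r^2)^{1/2}$, with the branch that is analytic off $\mathcal I$ and asymptotic to $2t$. Then $|J|\ge r$ and $t=(J-r^2/J)/2$, so $|\operatorname{Re}t|\le(|J|-r^2/|J|)/2$. It follows that $|J(t)|\ge J(1/2)$ when $|\operatorname{Re}t|=1/2$. Moreover,

$$
\log\frac{J(1/2)}{J(t_0)}=\int_{t_0}^{1/2}\frac{dx}{(x^2+r^2)^{1/2}}\ge\frac{1-\theta}2 .
$$

Take $Q=\{J(t_0)/J\}^k$ with $k=\lceil2\log(1/\delta)/(1-\theta)\rceil$. Since $|Q|\le(2/r)^k$, this satisfies (5).

In both cases, Cauchy's formula and dominated convergence give, for real $z$,

$$
e^{-\theta z/2}=\frac1{2\pi\mathrm i}\int_{\partial\Omega}e^{-tz}\frac{(1+t_0)Q(t)}{(1+t)(t-t_0)}\,dt .
$$

Let $h(z)$ be the real part of the contribution from $\mathcal I$, counting both sides in case 2. Then $h(z)=\int_{-r}^r\tilde h(\omega)e^{\mathrm i\omega z}d\omega$ with $|\tilde h|\le C\delta^{-C\Gamma}/\theta$. In particular, $h\in L^2(\mathbb R)$.

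The rest of the boundary lies on two lines $\operatorname{Re}t=x$. Each contributes a function $e^{-xz}h_x(z)$, where $\|h_x\|_2^2\le C\delta^2/|x-t_0|$ by Plancherel's identity. For both lines, $w(z)\le e^{2xz}$. Hence

$$
\int(h-e^{-\theta z/2})^2w\,dz\le\frac{C\delta^2}{\theta(1-\theta)},\qquad
\int e^{-\theta z}w\,dz\le\frac1{\theta(1-\theta)}.
$$

The Cauchy–Schwarz inequality gives $\theta\int|h^2-e^{-\theta z}|w\,dz\le C\delta/(1-\theta)$.

Define $\varphi(z)=1-\theta\int_0^zh^2$, which is bounded and non-increasing. Since $w(x)\ge w(z)$ for $x$ between $0$ and $z$, the approximation bound follows. The stated representation holds with $\psi=\theta\,\tilde h*\tilde h$, and $\int|\psi|\le\delta^{-C\Gamma}$ because $2r\le\theta$ and $\Gamma\ge2$. ∎

### A.2 Proof of Theorem 1

The set $\mathcal K=\{\boldsymbol\beta:\|\boldsymbol\beta\|_\infty\le b_1,\ \|\boldsymbol\beta\|_1\le sb_1\}$ contains $\boldsymbol\beta_0$ and all the iterates.

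**Step 1: the contrast retains enough information.** Fix $\boldsymbol\beta\in\mathcal K$ with $\|\boldsymbol\beta-\boldsymbol\beta_0\|_2\ge b_0/2$. Write $z=\boldsymbol\beta_0^\top\mathbf X$ and $\Delta=(\boldsymbol\beta-\boldsymbol\beta_0)^\top\mathbf X$. By (C2) and (C3),

$$
\mathbb E\Delta^4\le s^C,\qquad \mathbb EV(z)^4\le s^C,\qquad \mathbb E\{V(z)\Delta^2\}\ge s^{-a}b_0^2/4 .
$$

Let $A$ be a large constant. We have $V(z)\le Cs^{-A}$ when $z<-AL$, and also when $z>AL$ if $K$ is finite. The event $|\Delta|>s^A$ has probability at most $s^{C-4A}$, as does the event $z>AL$ in (M3). By Hölder's inequality, all these events contribute at most $s^{C-A}$ to $\mathbb E\{V(z)\Delta^2\}$. Fix $A$ so that this is at most $s^{-a}b_0^2/8$.

In (M3), take $y_*=\lceil4s^A\rceil$. On $|z|\le AL$ we then have $V(z)\le Cs^A$ and $q(z)\ge s^{-C}$. For finite $K$, this follows from $q(z)\ge ce^{-m|z|}$. For (M3), use $q(z)\ge e^{z-1}$ when $z\le0$, and $q(z)\ge1-e^{-1}-1/4$ when $0\le z\le AL$. Consequently, for a constant $C_0$,

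$$
\mathbb E\{q(z)e^{\theta_-z}\min(\Delta^2,1)\}\ge s^{-C_0}. \tag{6}
$$

**Step 2: the loss separates $\boldsymbol\beta$ from $\boldsymbol\beta_0$.** Our choices of weights give

$$
e^zq(z)\le s^Cw_+(z),\qquad q(z)\le s^Cw_-(-z). \tag{7}
$$

For finite $K$, this follows from $D(z)\asymp\max(1,e^{mz})$. For (M3), use $q(z)\le e^z$ and

$$
e^{2z}q(z)=\sum_{l=1}^{y_*}(l+1)(l+2)P_{l+2}(z)\le(y_*+2)^2 .
$$

For fixed $z$, define the convex function

$$
F(x)=e^zq(z)\{\ell_+(z+x)-\ell_+(z)\}+q(z)\{\ell_-(-z-x)-\ell_-(-z)\}.
$$

The weights change by at most a factor $e$ over a unit interval, and $1/(1-\theta_\pm)\le s$. So Lemma 1 and (7) imply, for $|x|\le1$,

$$
\big|F'(x)-q(z)e^{\theta_-z}(e^{\theta_-x}-e^{-\theta_+x})\big|\le s^C\delta,
$$

where $C$ does not depend on $\delta$. The function $e^{\theta_-x}-e^{-\theta_+x}$ vanishes at zero and has derivative at least $1/e$ on $[-1,1]$. Integrating, and using convexity for $|x|>1$, we obtain

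$$
F(x)\ge\tfrac16q(z)e^{\theta_-z}\min(x^2,1)-s^C\delta|x|\qquad(x\in\mathbb R).
$$

Now $\mathcal L(\boldsymbol\beta)-\mathcal L(\boldsymbol\beta_0)=\mathbb EF(\Delta)$. Take $\delta=s^{-A'}$ with $A'$ a large constant. By (6),

$$
\mathcal L(\boldsymbol\beta)-\mathcal L(\boldsymbol\beta_0)\ge s^{-C_0}/12 . \tag{8}
$$

**Step 3: variance and smoothness.** Every parameter choice in Section 2.1 satisfies $\Gamma L\le C\Phi$. Indeed:

- for $K=2$, $L/r=\Phi$;
- for $K=3$, $\theta_+L/r=\Phi$ and $L\log(1/r)/(1-\theta_-)\le\Phi$;
- in the remaining cases, $L\log(1/r)\le L^2$.

Thus $\int|\psi_\pm|\le e^{C\Phi}$ and $0\le\ell_\pm''\le e^{C\Phi}$. Since $|I_\pm|\le s^C$, the second derivative of $\mathcal L$ along any segment in $\mathcal K$, parametrized by $[0,1]$, is at most $B=e^{C\Phi}$.

For $\mathbf v\in\mathcal K$ and $|\omega|\le2r$, we have $\|\omega\mathbf v\|_\infty\le1/\sigma$ and $\|\omega\mathbf v\|_2^2\le4b_1^2\Phi$. So $|\chi(\omega\mathbf v)|\ge e^{-C\Phi}$. Using $|e^{\mathrm ix}-1|\le|x|$ and $\mathbb EU_j=0$, we get

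$$
\frac{|A_j(\omega\mathbf v)-W_j|}{|\omega|}
\le e^{C\Phi}\Big\{|W_j|\big(|\mathbf v^\top\mathbf W|+\mathbb E|\mathbf v^\top\mathbf U|\big)+\mathbb E|U_j\mathbf v^\top\mathbf U|\Big\}.
$$

This justifies exchanging expectation and integration in Section 2.1. By the fourth moment bounds, it also shows that (4) has variance at most $B'=e^{C\Phi}$.

**Step 4: convergence.** Choose $\varepsilon=s^{-C_0-1}/(60b_1)$ and $T=\lceil60Bs^{C_0}\rceil$. In each batch, use $\lceil8\log(pT/\alpha)\rceil$ blocks of size $\lceil4B'/\varepsilon^2\rceil$. This takes at most $e^{C\Phi}\log(p/\alpha)$ observations.

Given the earlier batches, a block mean has error above $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all $pT$ medians have error at most $\varepsilon$ with probability at least $1-\alpha$. We work on this event.

Let $e_t=\mathcal L(\boldsymbol\beta^{(t)})-\mathcal L(\boldsymbol\beta_0)$. The vector $\mathbf v$ minimizes $\hat{\mathbf g}^\top\mathbf v$ over $\mathcal K$, so convexity gives

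$$
\nabla\mathcal L(\boldsymbol\beta^{(t)})^\top(\mathbf v-\boldsymbol\beta^{(t)})\le-e_t+2sb_1\varepsilon .
$$

Therefore $e_{t+1}\le(1-\gamma_t)e_t+2\gamma_tsb_1\varepsilon+\gamma_t^2B/2$. By induction,

$$
e_T\le2sb_1\varepsilon+\frac{2B}{T+2}\le s^{-C_0}/15 .
$$

By (8), $\|\boldsymbol\beta^{(T)}-\boldsymbol\beta_0\|_2<b_0/2$, and hence $\hat{\mathcal Q}=\mathcal S$. ∎

### A.3 Proof of Theorem 2

Translation is continuous in $L^1$. So by (C5) there is $\nu\in(0,1]$ for which the laws of $U_1+\nu$ and $U_1-\nu$ are not mutually singular. Let $M$ be the largest even integer below $s$, and put

$$
\mathbf X=\nu\boldsymbol\xi,\quad \boldsymbol\xi\in\{-1,1\}^p,\qquad
N=\tfrac12\sum_{i\le M}\xi_i,\qquad b=\nu b_0,\qquad\lambda=2b .
$$

Write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability when $\boldsymbol\xi$ is uniform. For $g:\mathbb Z\to\mathbb R$, define the seminorm

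$$
\|g\|_*=\mathbb E_*\big|\mathbb E_*\{g(N)\mid W_1,\dots,W_M\}\big| .
$$

We need two lemmas. The first says that the observations reveal only low frequencies. The second moves a point mass while nearly preserving those frequencies.

**Lemma 2.** *There is $c_*>0$ with the following property. If $g$ is summable and $|\sum_vg(v)e^{\mathrm iv\omega}|\le E(|\omega|/r)^k$ on $[-\pi,\pi]$, then $\|g\|_*\le E\,\epsilon(k,r)$, where*

$$
\epsilon(k,r)=\{k/(c_*sr^2)\}^{k/2}.
$$

*Proof.* By the choice of $\nu$, $\rho^2=\mathbb E_*[\{\mathbb E_*(\xi_1\mid W_1)\}^2]<1$. By independence, the $L^2$ norm of $\mathbb E_*(e^{-\mathrm i\omega N}\mid W_1,\dots,W_M)$ is

$$
\{1-(1-\rho^2)\sin^2(\omega/2)\}^{M/2}\le e^{-c_*s\omega^2},\qquad|\omega|\le\pi .
$$

Apply Fourier inversion and $\sup_\omega|\omega|^ke^{-c_*s\omega^2}\le\{k/(c_*s)\}^{k/2}$. ∎

**Lemma 3.** *Let $k,t\ge1$ be integers, let $r,\gamma\in(0,1]$, and put $E=\exp(\gamma t+2kr/\gamma)$. There is a real sequence $g$ supported on $\{0,1,\dots\}$ such that*

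$$
\sup|g|\le E,\qquad\|g-1_{\{-t\}}\|_*\le E\,\epsilon(k,r).
$$

*If $r=1$, it is supported on $\{0,\dots,k-1\}$.*

*Proof.* Let $H(x)=[(1-x)/\{1-(1-r)x\}]^k$. The series $1/H(x)=\{1+rx/(1-x)\}^k$ has non-negative coefficients. Let $H_t$ be its truncation to degrees below $t$. On the unit circle,

$$
|H_t|\le e^{\gamma t}/H(e^{-\gamma})\le e^{\gamma t+kr/\gamma},\qquad
|H(e^{\mathrm i\omega})|\le\min\{e^{kr},(|\omega|/r)^k\}.
$$

For the bound $e^{kr}$, note that $|H|$ is largest at $-1$, where it equals $(1-r/2)^{-k}$.

Let $g$ be the Taylor coefficients of $x^{-t}\{1-H(x)H_t(x)\}$. This function is analytic on a neighbourhood of the closed unit disc, and is a polynomial of degree below $k$ if $r=1$. The generating function of $g-1_{\{-t\}}$ is $-x^{-t}HH_t$. Its coefficients are therefore bounded by $E$, and Lemma 2 gives the second inequality. ∎

By translation and reflection, Lemma 3 moves a point mass onto an interval or half-line that begins at distance $t$ from it.

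**Step 1: matching all levels at once.** We will choose $f_0:\mathbb Z\to[0,1]$ whose support is a disjoint union $J_0\cup\dots\cup J_Y$, with $Y=m$ in (M1). Put $\pi_l(v)=f_0(v)P_l(\lambda v)$ and $R=e^{Yb}$.

For each $l\le Y$ and each support point $v\notin J_l$, Lemma 3 will move $1_{\{v\}}$ to a sequence $g_{l,v}$ supported in $J_l$. Denote the parameters by $(k_l,r_l)$ and the bound by $E_{l,v}$. We require some $\eta$ with $\eta R^2\to0$ such that

$$
\sum_{v\notin J_l}E_{l,v}\pi_l(v)\le\eta\,\pi_l(v')
\quad\text{for every }v'\text{ in the support of some }g_{l,v}. \tag{9}
$$

Fix $x\in\{-1,1\}$. On bounded functions $u$ on the support of $f_0$, consider the equations

$$
u(v')=e^{-lbx}-\frac1{\pi_l(v')}\sum_{v\notin J_l}g_{l,v}(v')\pi_l(v)\{u(v)-e^{-lbx}\},\qquad v'\in J_l .
$$

By (9), the right side is a contraction with constant $\eta$ in the supremum norm, so there is a solution $u$. Let $u^\circ=e^{-lbx}$ on $J_l$. Then $\|u-u^\circ\|_\infty\le\eta(\|u-u^\circ\|_\infty+R)$. Hence $u/u^\circ\to1$ uniformly and $0<u\le2R$. Define

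$$
f_x(v)=f_0(v)u(v)\frac{D(\lambda v+bx)}{D(\lambda v)}\ge0 .
$$

The discrepancy at level $l$ is

$$
e_l(v):=f_x(v)P_l(\lambda v+bx)-\pi_l(v)=\pi_l(v)\{u(v)e^{lbx}-1\}.
$$

For $l\le Y$, the equations for $u$ say that

$$
e_l=e^{lbx}\sum_{v\notin J_l}\pi_l(v)\{u(v)-e^{-lbx}\}(1_{\{v\}}-g_{l,v}).
$$

So $\|e_l\|_*\le2R^2\eta\,\epsilon(k_l,r_l)\le\epsilon(k_l,r_l)$. For every $l$ we also have $|e_l|\le2Re^{lb}\pi_l$. Thus

$$
\zeta:=\max_x\sum_l2Re^{lb}\|e_l\|_*
\le2R^2\sum_{l\le Y}\epsilon(k_l,r_l)+4R^2\sum_{l>Y}e^{2lb}\sup_v\pi_l(v). \tag{10}
$$

The last sum is empty in (M1). In the constructions below, $\gamma_0=\min(1,\lambda/4)$, and $\kappa_1,\kappa_2$ are small positive constants chosen in that order.

**Step 2: two levels, at least four levels, and Poisson counts.** Take integers $v_1<\dots<v_Y$ at spacing $4G$, and let $\Psi(v)=\lambda\sum_i(v-v_i)_+$. Put $J_0=(-\infty,v_1-G]$ and $J_l=[v_l+G,v_l+3G]$ for $1\le l\le Y$. On their union, define $f_0$ as follows.

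- In (M1), take $G=\lfloor\kappa_1L\rfloor$ and $v_i=2G(2i-m-1)$, and extend $J_m$ to $+\infty$. Set $f_0(v)=\exp\{m\lambda v_+-\Psi(v)\}$. Since $\sum_iv_i=0$, we have $f_0\le1$, with equality on $J_0\cup J_m$.
- In (M3), take $G=\lfloor\kappa_1L^{1/2}\rfloor$, $Y=\lfloor G/8\rfloor$ and $v_i=-4G(2Y-i)$. Set $f_0=e^{-\Psi}$. All support points are at most $-GY$.

In both cases $\pi_l(v)\asymp c_l\exp\{l\lambda v-\Psi(v)\}$ on the support, uniformly in $l$. The exponent is constant on $[v_l,v_{l+1}]$, where $v_0=-\infty$ and $v_{Y+1}=\infty$. Outside this interval it decreases at rate at least $\lambda$.

A support point $v\notin J_l$ at distance $t$ from $J_l$ has $t\ge2G$, and lies at distance $t-G\ge t/2$ from $[v_l,v_{l+1}]$. Hence $\pi_l(v)\le Ce^{-\lambda t/2}\pi_l(v')$ for all $v'\in J_l$.

Move each such point into $J_l$, starting from the nearer end, with $\gamma=\gamma_0$ and $kr\le\gamma_0^2G/2$. Then (9) holds with

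$$
\eta\le Ce^{\lambda G/4}\sum_{t\ge2G}e^{-\lambda t/4}\le Ce^{-\lambda G/4}.
$$

Here $\eta R^2\to0$, since $R$ is constant in (M1) and $R^2\le e^{\lambda G/8}$ in (M3). It remains to choose $k$ and $r$.

For $K=2$, both sets $J_l$ are half-lines. Take

$$
k=\lfloor\kappa_2\Phi\rfloor,\qquad r=e\{k/(c_*s)\}^{1/2}. \tag{11}
$$

Then $kr\le C\kappa_2^{3/2}L$, which is admissible for small $\kappa_2$, and $\epsilon(k,r)=e^{-k}$. So $\zeta\le e^{-c\Phi}$.

For $K\ge4$ and for (M3), take $r=1$ and $k=\lfloor\gamma_0^2G/2\rfloor$. The $k$ points fit inside each $J_l$, and $\epsilon(k,1)\le e^{-cGL}$. This gives $\zeta\le e^{-cL^2}$ for $K\ge4$. In (M3), $\pi_l\le e^{-l\lambda GY}$, so the last term of (10) is at most $e^{-cGY^2}$. This gives $\zeta\le\exp(-cL^{3/2})$.

**Step 3: three levels.** Take $G=\lfloor(sL)^{1/5}\rfloor$, so that $GL\asymp\Phi$. Put

$$
J_0=(-\infty,-G],\qquad J_1=(-G,G),\qquad J_2=[G,\infty).
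$$

Let $f_0=1$ on $J_0\cup J_2$ and $f_0=s^{-2/5}$ on $J_1$.

For level 2, move each $v<G$ onto $J_2$, using (11) and $\gamma=L/(50G)$. Then $kr/\gamma\le C\kappa_2^{3/2}L\le L/50$. The left side of (9) is at most

$$
2G\,s^{-2/5+4/50}+Cs^{1/25}\sum_{v\le-G}e^{-2(\lambda-\gamma)|v|}=o(1),
$$

while $\pi_2\ge c$ on $J_2$. Level 0 is treated symmetrically. For both levels, $\epsilon(k,r)=e^{-k}$.

For level 1, use $r=1$, $\gamma=\gamma_0$ and $k'=\lfloor\gamma_0^2G/4\rfloor$. Move each $v\le-G$ onto $\{0,\dots,k'-1\}$, and each $v\ge G$ onto the mirror image of this set. The left side of (9) is at most

$$
Ce^{\lambda G/8}\sum_{|v|\ge G}e^{-3\lambda|v|/4}\le Ce^{-5\lambda G/8}.
$$

At the receiving points, $\pi_1\ge cs^{-2/5}e^{-\lambda G/4}$. Thus (9) holds at all three levels with $\eta\to0$. Since $\epsilon(k',1)\le e^{-cGL}$, we obtain $\zeta\le e^{-c\Phi}$.

**Step 4: the models belong to the class.** Put $Z_0=\mathbb E_*f_0(N)$ and $Z_x=\mathbb E_*f_x(N)$. In every construction, $f_0=1$ on $J_0$ and $\mathbb P_*(N\in J_0)\to1/2$. So $1/3\le Z_0\le1$. Also $|Z_x-Z_0|\le\zeta$, because $\sum_le_l=f_x-f_0$.

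Under the reference model $\mathbb P_0$, the vector $\boldsymbol\xi$ has density $f_0(N)/Z_0$ with respect to the uniform law. The first $M$ coefficients equal $b_0$ and the others are zero. For $j>M$, the model $\mathbb P_j$ has density $f_{\xi_j}(N)/Z_{\xi_j}$, and its $j$th coefficient also equals $b_0$. Conditions (C1) and (C2) hold.

For (C3), let $v^*$ be the right end of $J_0$ in Step 2, and let $v^*=1$ in Step 3. If $\kappa_1$ is small, then

$$
1\le|v^*|\le CL,\qquad f_x(v^*)\asymp f_0(v^*),\qquad f_0(v^*)e^{-\lambda|v^*|}\ge cs^{-2/5}. \tag{12}
$$

We have $\mathbb P_*(N=v^*)\ge cs^{-1/2}$. By exchangeability, the eigenvalues of $\mathbb E_*(\boldsymbol\xi\boldsymbol\xi^\top\mid N=v^*)$ are

$$
\frac{4v^{*2}}M,\qquad\frac{M-4v^{*2}/M}{M-1},\qquad1 .
$$

So the event $N=v^*$ alone contributes at least $cs^{-19/10}\mathbf I$ to the Fisher information. This proves (C3), since $a\ge2$.

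In (M1), $f_x\le C$, and $f_x\to1$ uniformly on $|v|\ge s^{1/4}$. The design densities therefore tend to one in $L^2(\mathbb P_*)$. As $\mathbb E_*(\mathbf v^\top\boldsymbol\xi)^4\le3\|\mathbf v\|_2^4$, this proves the description of the designs after Theorem 2.

**Step 5: the information bound.** Reveal $\xi_j=x$, which is uniform under both $\mathbb P_j$ and $\mathbb P_0$. Covariates outside $\{1,\dots,M,j\}$ are independent of the rest and have the same law in both models.

Consider $(W_1,\dots,W_M,y)$, relative to the $\mathbb P_*$-law of $(W_1,\dots,W_M)$ times counting measure. Its conditional densities are $h_0/Z_0$ and $h_x/Z_x$, where at $y=l$

$$
h_0=\mathbb E_*\{\pi_l(N)\mid W_1,\dots,W_M\},\qquad
h_x-h_0=\mathbb E_*\{e_l(N)\mid W_1,\dots,W_M\}.
$$

Since $|h_x-h_0|\le2Re^{lb}h_0$, their chi-squared divergence is at most

$$
\frac{Z_0}{Z_x^2}\int\frac{(h_x-h_0)^2}{h_0}\le C\zeta .
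$$

Thus $\operatorname{KL}(\mathbb P_j,\mathbb P_0)\le C\zeta$ for one observation of $(\mathbf W,y)$.

Choose $j$ uniformly from $\{M+1,\dots,p\}$. A valid rule includes $j$ with probability at least $3/4$ when the data come from $\mathbb P_j$. It includes $j$ with probability at most $d/(p-M)$ when they come from $\mathbb P_0$. The data processing inequality gives

$$
Cn\zeta\ge\frac34\log\frac{p-M}d-\log2\ge\frac13\log\frac pd .
$$

Steps 2 and 3 now prove the theorem for (M1) and (M3).

By (2), an outcome from (M2) can be simulated from the corresponding outcome in (M1), which cannot increase the divergence. Step 4 still applies because $V(z)\asymp e^{-|z|}$. This proves the theorem for (M2). ∎

### A.4 Proof of Theorem 3

**Part 1.** For two independent observations, $(W_j-W_j')(y-y')/2$ has mean $\operatorname{Cov}(X_j,y)$ and variance at most $s^C$. With $s^C\log p$ observations, medians of block means estimate all these covariances to within $s^{-a}/3$ with probability at least $7/8$.

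Retain the variables whose estimates have magnitude at least $2s^{-a}/3$. By (C6), this retains $\mathcal S$. Every retained variable has covariance at least $s^{-a}/3$ in magnitude, and

$$
\sum_j\operatorname{Cov}(X_j,y)^2\le s^a\operatorname{Var}(y)\le s^{2a}.
$$

So at most $9s^{4a}$ variables are retained. They satisfy (C1)–(C4), and Theorem 1 with $\alpha=1/8$ applies to them on a fresh sample.

**Part 2.** Let $j=M+1$. For each $x$, repeat the construction of Appendix A.3 with weights $c_le^{lbx}$ in place of $c_l$, and with shift $-bx$ in place of $bx$. The function $f_0$ does not depend on the weights. We obtain two models.

- In the first, the design density is $f_0(N)/Z_0$ and the linear predictor is $\lambda N+b\xi_j$.
- In the second, the design density is $f_{\xi_j}(N)/Z_{\xi_j}$ and the linear predictor is $\lambda N$.

By Steps 4 and 5 of that proof, both satisfy (C1)–(C3), their covariance matrices have bounded eigenvalues, and the divergence of the second from the first is at most $e^{-c\Phi}$.

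It remains to check the marginal signals. In both models the design density is bounded and tends to one in probability, and $y=m\,1(N>0)$ with probability tending to one. Hence $\operatorname{Cov}(N,y)\ge cM^{1/2}$. By exchangeability, for $i\le M$,

$$
\operatorname{Cov}(X_i,y)=2\nu\operatorname{Cov}(N,y)/M\ge cs^{-1/2}.
$$

The mean function $\mu(z)=\sum_llP_l(z)$ satisfies $\mu'(z)\ge ce^{-|z|}$ in (M1) and (M2). In the first model, $\xi_j$ is independent of $N$, so (12) gives

$$
\operatorname{Cov}(X_j,y)=\tfrac\nu2\,\mathbb E\{\mu(\lambda N+b)-\mu(\lambda N-b)\}\ge cs^{-9/10}.
$$

Both models therefore satisfy (C6).

Their supports differ, so a rule that succeeds with probability $3/4$ in both forces the total variation distance between the two sample laws to be at least $1/2$. Pinsker's inequality gives $ne^{-c\Phi}\ge1/2$, and decreasing $c$ completes the proof. ∎
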